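# Tight Sample Complexity for Transfer Learning in the Hybrid Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transfer problem of Kohen and Sheffet (2022), a curator holds $n$ records from a source distribution $\mathsf S$, and $N$ locally private agents hold records from a target distribution $\mathsf T$ with $1+\chi^2(\mathsf T\|\mathsf S)\le K$. Their main theorem turns a private learner with $m$ samples and error $\alpha$ into a hybrid learner with target error $O(\alpha)$. It uses $n=\tilde O(mK/\epsilon\alpha^2)$ records, $N=\tilde O(1/\epsilon^2\alpha^4)$ agents and $\tilde O(1/\alpha^2)$ rounds, and needs a bound on the pseudo-dimension. They ask whether the sample complexity can be reduced.

We give a reduction with $n=\tilde O(mK/\epsilon\alpha^{3/2})$, $N=\tilde O(1/\epsilon^2\alpha^2)$, one round, and no dimension assumption. We prove that both sample sizes are optimal up to logarithmic factors, among reductions that output a hypothesis of the class and whose $N$ does not grow with the class. The matching bounds extend to the agnostic setting and to pure privacy.

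## 1 Introduction

The hybrid model of differential privacy (DP), introduced by Avent et al. (2017), has two kinds of participants. Curator-agents hand their records to a trusted party, while local-agents release only randomized messages. People who volunteer their data need not resemble everyone else, and Beimel et al. (2020) raised the problem of coping with this bias.

Kohen and Sheffet (2022) cast the problem as transfer learning from a source $\mathsf S$ to a target $\mathsf T$ of bounded $\chi^2$-divergence. Their scheme, Subsample-Test-Reweigh, runs a private learner on a weighted subsample of the curator's records. It tests the result on local-agents, updates the weights, and repeats. The scheme works for any learner, but its cost grows quickly with the accuracy. This leaves a basic question:

> *How many samples does it take, in the worst case, to turn a private learner into a hybrid-model transfer learner?*

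**Our Contribution.** We answer this question up to logarithmic factors. The table compares the two reductions for a learner with privacy parameter $1$, sample size $m$ and error $\alpha$, when the goal is target error $O(\alpha)$.

| | Kohen and Sheffet | This paper | Lower bound |
|---|---|---|---|
| Curator-agents | $\tilde O(mK/\epsilon\alpha^{2})$ | $\tilde O(mK/\epsilon\alpha^{3/2})$ | $\Omega(mK/\epsilon\alpha^{3/2})$ |
| Local-agents | $\tilde O(1/\epsilon^2\alpha^{4})$ | $\tilde O(1/\epsilon^2\alpha^{2})$ | $\Omega(1/\epsilon^2\alpha^{2})$ |
| Rounds with local-agents | $\tilde O(1/\alpha^{2})$ | $1$ | |
| Additional term in $n$ | $\tilde O(K\,\mathrm{pdim}(\mathcal H)/\alpha^2)$ | none | |

More generally, a learner with error $\tau\ge\alpha$ yields target error $\tau+\alpha$ (Theorems 4.1 and 4.2). Suppose that $\ln|\mathcal H|\le d$ and that every reweighing of the source admits a hypothesis of error at most $\tau\le 1/4$. Corollary 4.5 and Theorem 5.1 show that the worst-case number of curator-agents is
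$$\tilde\Theta\Big(\frac{Kd\sqrt\tau}{\epsilon\alpha^3}\Big)\ \text{ under approximate DP},\qquad \tilde\Theta\Big(\frac{Kd\,\tau}{\epsilon\alpha^4}\Big)\ \text{ under pure DP}.$$

For the upper bound, the curator computes a list of hypotheses without consulting anyone. A small-loss regret bound shows that $\tilde O(\tau/\alpha^2)$ hypotheses suffice (Section 3). Privacy itself, in place of uniform convergence, then implies that the list is good on average for $\mathsf T$. The local-agents test random members of the list in parallel (Section 4).

The main new construction is the lower bound (Section 5). It shows that the cost of composing the learner's calls is inherent, even though only one hypothesis is wanted in the end. In our instances the informative records are divided among many groups, and every good hypothesis reveals many bits that only one group knows.

The lower bound on $n$ has a specific scope. It concerns outputs in $\mathcal H$, as produced by both reductions. It requires $d\ge\tau/\alpha^2$, and it allows $N$ to grow quadratically with $d$ but no faster. Its instances contain no perfect hypothesis. If a finite class does contain one, then learning on $\mathsf S$ alone to error $\alpha^2/K$ takes $\tilde O(Kd/\epsilon\alpha^2)$ records. Kohen and Sheffet note this baseline, and that it is unavailable when the best error is $\Theta(\alpha)$.

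### 1.1 Related Work

The closest work is Kohen and Sheffet (2022), and we know of no later improvement of their reduction. We retain their ideas of subsampling from a smooth reweighing and truncating importance weights at order $K/\alpha$. The reweighing rule is the lazy projection of Bun, Carmosino and Sorrell (2020), which builds on Barak, Hardt and Kale (2009), Dwork, Rothblum and Vadhan (2010), and Hsu, Roth and Ullman (2013). Small-loss regret bounds are classical (Freund and Schapire, 1997).

Our generalization lemma combines the folklore replace-one argument (see Dwork et al., 2015a) with the threshold formula for tail averages of Rockafellar and Uryasev (2000). The test uses Levin's method of spreading effort over several accuracy scales (see Goldreich, 2014). The lower bound uses the arcsine prior of Tardos (2003), the fingerprinting method (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015b), and, for pure DP, the packing method (Hardt and Talwar, 2010).

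Several recent papers study neighboring problems. Mansouri (2026) determines the private cost of minimizing tail risk over a finite class. There the benchmark is a single hypothesis that withstands all admissible reweighings, and such a hypothesis need not exist in our setting. Zhou and Bassily (2024) study private worst-group risk with known groups. Setlur, Thaker and Ullman (2025) prove lower bounds for Gaussian estimation with shifted public data.

## 2 Preliminaries

**Learning.** A record $z$ is a labeled example, and $L(h,z)\in[0,1]$ is the loss of $h\in\mathcal H$ on it. We write $\mathrm{err}_\mu(h)=\mathbb E_{z\sim\mu}L(h,z)$.

A learner $\mathcal M$ with sample size $m$ is *$\tau$-accurate* if there is a set $Z_0$ with $\mathsf S(Z_0)=1$ such that
$$\mathbb E\,\mathrm{err}_\mu(\mathcal M(\mu^m))\le\tau\quad\text{for every finitely supported $\mu$ on $Z_0$.}$$
Kohen and Sheffet assume error at most $\alpha$ except with probability less than $\alpha^2$. Their learner is therefore $2\alpha$-accurate.

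For finite $\mathcal H$, we say that $\mathsf S$ has *value at most $\tau$* if some mixture of hypotheses has expected loss at most $\tau$ on $\mathsf S$-almost every record. Every distribution on those records then admits a hypothesis of error at most $\tau$.

**Divergence.** Let $w=d\mathsf T/d\mathsf S$. The protocol knows a number $K\ge 1+\chi^2(\mathsf T\|\mathsf S)=\mathbb E_{\mathsf T}\,w$, but it does not know $w$. The Markov and Cauchy–Schwarz inequalities give $\mathsf T(w>W)\le K/W$ and $\mathsf T(E)\le\sqrt{K\,\mathsf S(E)}$.

**Differential Privacy.** Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-DP if its outputs on inputs differing in one record are $(\epsilon,\delta)$-close. Throughout, $\epsilon,\epsilon_0\in(0,1]$, $\delta\in[0,1/2)$ and $\beta\in(0,1/2)$.

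An *$(\epsilon,\delta)$-hybrid protocol* has $n$ curator records drawn from $\mathsf S$ and $N$ local records drawn from $\mathsf T$, all independent. It produces a transcript ending with a hypothesis in $\mathcal H$. The curator may speak at any time. Each local-agent speaks once, through an $(\epsilon,\delta)$-DP randomizer that may depend on the transcript so far. For any fixed local records, the transcript must be $(\epsilon,\delta)$-DP in the curator's records.

We use advanced composition (Dwork, Rothblum and Vadhan, 2010) in the following form. Suppose each of the $k$ steps of two adaptive processes is $(\epsilon_1,\delta_1)$-close given any common history, where $\epsilon_1\le1$. Then for every $\delta'>0$ the two transcripts are
$$\big(\epsilon_1\sqrt{2k\ln(1/\delta')}+2k\epsilon_1^2,\ \ k\delta_1+\delta'\big)\text{-close.}\tag{1}$$
If $\delta_1=0$, they are also $(k\epsilon_1,0)$-close.

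The next claim is a form of Lemma 6.1 of Karwa and Vadhan (2018).

**Claim 2.1.** *If $\mathcal A$ is $(\epsilon_0,\delta_0)$-DP on $m$ records and $\mathrm{TV}(\mu,\mu')\le q$, then $\mathcal A(\mu^m)$ and $\mathcal A(\mu'^m)$ are $(2\epsilon_0mq,\ e^{2\epsilon_0mq}mq\delta_0)$-close.*

*Proof.* Write $\mu=(1-q)\nu_0+q\nu_1$ and $\mu'=(1-q)\nu_0+q\nu_2$, and change the law of one coordinate at a time. Fix an event, and let $P_j$ be its probability when the current coordinate has law $\nu_j$. Privacy gives $P_1\le e^{\epsilon_0}\min(P_0,P_2)+\delta_0$. Hence
$$q(P_1-P_2)\le2\epsilon_0q\big((1-q)P_0+qP_2\big)+q\delta_0 .$$
By symmetry, consecutive hybrids are $(2\epsilon_0q,q\delta_0)$-close. Chaining the $m$ steps proves the claim. ∎

## 3 Reweighing Without Privacy

We first analyze the curator's computation on fixed records $z_1,\dots,z_n\in Z_0$. For a function $f$ on records, let $\mathrm{top}_s(f)$ be the average of the $s$ largest numbers among $f(z_1),\dots,f(z_n)$.

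> **Algorithm 1: Reweigh.** The parameters are integers $s<n$ and $R$, and a rate $\eta\in(0,1]$.
>
> For $t=1,\dots,R$:
> 1. Let $\mu_t(i)=\min\{1/s,\ c_t\exp(\eta\sum_{t'<t}L(h_{t'},z_i))\}$, where $c_t$ makes $\mu_t$ a distribution on $[n]$.
> 2. Run $\mathcal M$ on $m$ records drawn independently according to $\mu_t$, and call the result $h_t$.
>
> Output the list $h_1,\dots,h_R$.

Write $f(z)=\frac1R\sum_tL(h_t,z)$ for the average loss of the list, and $X_t=\mathrm{err}_{\mu_t}(h_t)$.

**Theorem 3.1.** *If $\mathcal M$ is $\tau$-accurate, then with probability at least $1-\beta'$,*
$$\mathrm{top}_s(f)\le(1+\eta)^2\tau+\frac{\ln(n/s)+2\ln(1/\beta')}{\eta R}.$$

The theorem follows from a regret bound whose error term is proportional to the learner's loss.

**Lemma 3.2.** *Every run satisfies $\eta R\,\mathrm{top}_s(f)\le\ln(n/s)+(e^\eta-1)\sum_tX_t$.*

*Proof of Theorem 3.1.* Given the past, $X_t\in[0,1]$ has mean at most $\tau$. Thus $\mathbb E[e^{\eta X_t}\mid\text{past}]\le\exp((e^\eta-1)\tau)$. By Markov's inequality, with probability at least $1-\beta'$,
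$$\eta\sum_tX_t\le R(e^\eta-1)\tau+\ln(1/\beta').$$
Substitute this in Lemma 3.2 and use $e^\eta-1\le\eta(1+\eta)$. ∎

*Proof of Lemma 3.2.* Let $\mathcal P$ be the set of distributions on $[n]$ whose entries are at most $1/s$, and let $U$ be uniform on $[n]$. Put
$$A_t(i)=\sum_{t'\le t}L(h_{t'},z_i),\qquad J_t(\mu)=\eta\langle\mu,A_t\rangle-\mathrm{KL}(\mu\|U).$$
For $\mu\in\mathcal P$,
$$J_{t-1}(\mu)+\mathrm{KL}(\mu\|\mu_t)=\sum_i\mu(i)\ln\frac{e^{\eta A_{t-1}(i)}}{n\mu_t(i)}.$$
The logarithm equals $-\ln(nc_t)$ where $\mu_t(i)<1/s$, and is at least that large where $\mu_t(i)=1/s$. So $\mu_t$ maximizes the right side over $\mathcal P$. This gives $J_{t-1}(\mu)\le J_{t-1}(\mu_t)-\mathrm{KL}(\mu\|\mu_t)$.

By the Gibbs variational inequality, every $\mu\in\mathcal P$ therefore satisfies
$$J_t(\mu)\le J_{t-1}(\mu_t)+\ln\mathbb E_{i\sim\mu_t}e^{\eta L(h_t,z_i)}\le\max_{\mathcal P}J_{t-1}+(e^\eta-1)X_t .$$
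Since $\max_{\mathcal P}J_0=0$, we get $\max_{\mathcal P}J_R\le(e^\eta-1)\sum_tX_t$. Now evaluate $J_R$ at the uniform distribution on the $s$ records with the largest values of $f$. ∎

## 4 The Private Reduction

Let $0<\alpha\le\tau\le1$, and let $\mathcal M$ be an $(\epsilon_0,\delta_0)$-DP learner with sample size $m$. Increasing $\epsilon_0$ if necessary, assume $\epsilon_0m\ge1$. Set
$$a=\frac\alpha{12},\quad W=\frac Ka,\quad\eta=\frac a\tau,\quad\beta'=\frac{a\beta}8,\quad R=\Big\lceil\frac\tau{a^2}\ln\frac{7W}{\beta'^2}\Big\rceil,\quad\bar\delta=\min\Big\{\delta,\frac{a\beta}{4W}\Big\}.$$
Let $n=\lceil6W\rceil s$, where
$$s=\Big\lceil\frac{6\epsilon_0m\sqrt{R\ln(2/\bar\delta)}}\epsilon\Big\rceil\ \text{ if }\delta>0,\qquad s=\Big\lceil\frac{2\epsilon_0mR}\epsilon\Big\rceil\ \text{ if }\delta=0.$$
In both cases $s\ge\sqrt R\ge\tau/a$.

> **Algorithm 2: Reweigh, Then Test Once.**
> 1. The curator runs Algorithm 1 and publishes $h_1,\dots,h_R$.
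> 2. For each integer level $1\le j\le\log_2(2/a)$, draw $k_j=\lceil3^j\ln(4/\beta)\rceil$ candidates from the list, uniformly and independently.
> 3. Give each candidate $h$ its own batch of local-agents. Each of them reports $L(h,z)+\mathrm{Lap}(1/\epsilon)$. At level $j$, the batch is large enough that its mean is within $2^{j-1}a$ of $\mathrm{err}_{\mathsf T}(h)$, except with probability $\beta/(2^{j+2}k_j)$.
> 4. Score a candidate of level $j$ by its batch mean plus $2^{j-1}a$. Return a candidate of lowest score.

**Theorem 4.1.** *If $\delta_0\le\epsilon_0\bar\delta/\sqrt R$, then the list is $(\epsilon,\bar\delta)$-DP and Algorithm 2 is an $(\epsilon,\delta)$-hybrid protocol.*

*Proof.* Fix two datasets that differ only at index $i$, and fix a common history $h_1,\dots,h_{t-1}$. Let $\mu_t,\mu_t'$ be the two weight vectors, named so that $c_t\le c_t'$. Then $\mu_t(i')\le\mu'_t(i')$ for all $i'\ne i$. The induced distributions on records share mass at least $1-\mu_t(i)$, so their total variation distance is at most $1/s$.

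By Claim 2.1, the two laws of $h_t$ are $(\epsilon_1,\delta_1)$-close with $\epsilon_1=2\epsilon_0m/s\le1$ and $\delta_1=3m\delta_0/s$. If $\delta=0$, then $\delta_1=0$ and $R\epsilon_1\le\epsilon$. If $\delta>0$, then
$$\epsilon_1\le\frac{\epsilon}{3\sqrt{R\ln(2/\bar\delta)}},\qquad R\delta_1\le\frac{\bar\delta}2,$$
and (1) with $\delta'=\bar\delta/2$ gives $(\epsilon,\bar\delta)$-DP.

The rest of the protocol sees the curator's records only through the list. Each local-agent uses the Laplace mechanism once. ∎

**Theorem 4.2.** *Suppose that $\delta_0\le\epsilon_0\bar\delta/\sqrt R$ and that $\mathcal M$ is $\tau$-accurate. With probability at least $1-\beta$, Algorithm 2 returns $h\in\mathcal H$ with $\mathrm{err}_{\mathsf T}(h)\le\tau+\alpha$. It queries the local-agents in one round, and it uses*
$$n=O\Big(\epsilon_0m\cdot\frac{K\sqrt\tau}{\epsilon\alpha^2}\log\frac K{\alpha\beta\delta}\Big),\qquad N=O\Big(\frac{\log^2(1/\beta)}{\epsilon^2\alpha^2}\Big).$$
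*For $\delta=0$, the first bound is replaced by $n=O\big(\epsilon_0m\cdot\frac{K\tau}{\epsilon\alpha^3}\log\frac K{\alpha\beta}\big)$.*

Taking $\epsilon_0=1$ and $\tau=2\alpha$ gives the upper bounds in the table. The proof uses two lemmas. The first passes from the sample to the target. Privacy loses a factor $e$ in this step, and the lemma charges that factor to the sample size instead of the error.

**Lemma 4.3.** *Let a $(1,\bar\delta)$-DP algorithm map $n\ge6Ws$ independent records from $\mathsf S$ to a function $f$ with values in $[0,1]$. For every event $E$ determined by $f$,*
$$\mathbb E\big[\mathbf 1_E\cdot\mathbb E_{\mathsf T}f\big]\le\mathbb E\Big[\mathbf 1_E\Big(\big(1+\tfrac1s\big)\mathrm{top}_s(f)+\tfrac KW\Big)\Big]+W\bar\delta.$$

**Lemma 4.4.** *Fix a list whose average target error is $\bar e$. With probability at least $1-\beta/2$, steps 2–4 return a hypothesis of target error at most $\bar e+4a$. They use $O(\log^2(1/\beta)/\epsilon^2a^2)$ local-agents.*

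*Proof of Theorem 4.2.* Since $n/s\le7W$, Theorem 3.1 gives $\mathrm{top}_s(f)\le\tau+4a$ except with probability $\beta'$. When this holds, $s\ge\tau/a$ implies $(1+1/s)\mathrm{top}_s(f)\le\tau+6a$. Otherwise the same quantity is at most $2$.

By Theorem 4.1, Lemma 4.3 applies to $f$. Taking $E=\{\mathbb E_{\mathsf T}f>\tau+8a\}$ gives
$$\Pr[E](\tau+8a)\le\Pr[E](\tau+7a)+2\beta'+W\bar\delta .$$
Hence $\Pr[E]\le\beta/2$. The average target error of the list is $\mathbb E_{\mathsf T}f$. By Lemma 4.4, the output therefore has error at most $\tau+12a=\tau+\alpha$ with probability at least $1-\beta$. The bounds on $n$ follow from the choice of parameters. ∎

*Proof of Lemma 4.3.* Let $v_1\ge\dots\ge v_n$ be the sorted values of $f$ on the sample, and fix $j\in\{s,\dots,2s-1\}$. Let $\theta_i$ be the $j$-th largest value of $f$ on the records other than the $i$-th. Splitting according to whether $w>W$ gives
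$$\mathbb E_{\mathsf T}f\le\theta_i+\mathbb E_{\mathsf T}(f-\theta_i)_+\le\theta_i+W\,\mathbb E_{z'\sim\mathsf S}(f(z')-\theta_i)_++K/W.\tag{2}$$

Let $z'$ be a fresh record. Given $z'$ and the records other than the $i$-th, the quantity $\mathbf 1_E(f(z')-\theta_i)_+$ is a $[0,1]$-valued function of the output $f$. We apply privacy to replace $z_i$ by $z'$ in the input, and then exchange the names of these two identically distributed records. This yields
$$\mathbb E[\mathbf 1_E(f(z')-\theta_i)_+]\le e\,\mathbb E[\mathbf 1_E(f(z_i)-\theta_i)_+]+\bar\delta.\tag{3}$$

If $z_i$ is among the top $j$ records, then $\theta_i=v_{j+1}$. Otherwise $\theta_i=v_j\ge f(z_i)$. Since $eWj/n\le1$,
$$\frac1n\sum_i\big(\theta_i+eW(f(z_i)-\theta_i)_+\big)\le v_j+\frac{eWj}n\big(\mathrm{top}_j(f)-v_{j+1}\big)\le\mathrm{top}_s(f)+v_j-v_{j+1}.$$
The average of $v_j-v_{j+1}$ over the $s$ values of $j$ is at most $v_s/s\le\mathrm{top}_s(f)/s$. To finish, multiply (2) by $\mathbf 1_E$, take expectations, apply (3), and average over $i$ and $j$. ∎

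*Proof of Lemma 4.4.* For $h$ uniform in the list, let $V=(\bar e+4a-\mathrm{err}_{\mathsf T}(h))_+$. Then $\mathbb EV\ge4a$ and $V\le2$. Also,
$$V\le2a+\sum_{j\ge1}2^ja\,\mathbf 1[V\ge2^ja].$$
If $\Pr[V\ge2^ja]<3^{-j}$ for every $j\ge1$, this gives $\mathbb EV<4a$, a contradiction. So some level $j\le\log_2(2/a)$ has $\Pr[V\ge2^ja]\ge3^{-j}$.

Except with probability $\beta/4$, that level contains a candidate of error at most $\bar e+4a-2^ja$. Except with a further probability $\beta/4$, all batch means are accurate. In that case this candidate has score at most $\bar e+4a$, and every candidate's score is at least its error. This proves the error bound.

By Bernstein's inequality, a batch at level $j$ needs $O((j+\log(1/\beta))/(\epsilon^24^ja^2))$ agents. Multiply by $k_j$ and sum over $j$, using the convergence of $\sum_jj(3/4)^j$. ∎

**Corollary 4.5.** *Let $d\ge\max\{1,\ln|\mathcal H|\}$, and let $\mathsf S$ have value at most $\tau$. Then target error $\tau+\alpha$ is achievable with probability $1-\beta$, with $N$ as in Theorem 4.2 and*
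$$n=O\Big(\frac{Kd\sqrt\tau}{\epsilon\alpha^3}\log\frac K{\alpha\beta\delta}\Big)\ \text{ if }\delta>0,\qquad n=O\Big(\frac{Kd\,\tau}{\epsilon\alpha^4}\log\frac K{\alpha\beta}\Big)\ \text{ if }\delta=0.$$

*Proof.* We may assume $\tau+\alpha\le1$. Let $\widehat{\mathrm{err}}$ denote empirical error. The exponential mechanism (McSherry and Talwar, 2007) selects $h$ with probability proportional to $\exp(-\epsilon_0m\,\widehat{\mathrm{err}}(h)/2)$. It is $(\epsilon_0,0)$-DP, and its expected empirical error exceeds the minimum by at most $2d/(\epsilon_0m)$. Hoeffding's lemma gives $\mathbb E\max_h(\mathrm{err}_\mu(h)-\widehat{\mathrm{err}}(h))\le\sqrt{d/2m}$.

With $\epsilon_0=\alpha$ and $m=\lceil8d/\alpha^2\rceil$, the mechanism is thus $(\tau+\alpha/2)$-accurate. Apply Theorem 4.2 with $(\tau+\alpha/2,\alpha/2)$ in place of $(\tau,\alpha)$. ∎

## 5 Matching Lower Bounds

Fix $C\ge1$. We say that a protocol *succeeds with confidence $1-\beta$* if it returns a hypothesis of target error at most $\tau+C\alpha$ with probability at least $1-\beta$, whenever $\mathsf S$ has value at most $\tau$ and $1+\chi^2(\mathsf T\|\mathsf S)\le K$. Put
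$$\Lambda=\min\Big\{\frac{\tau^2}{\alpha^2},\ \ln\frac K{\epsilon\alpha^6}\Big\}.$$
This factor is at most logarithmic, and it equals $1$ when $\tau=\alpha\le1/4$.

**Theorem 5.1.** *For every $C\ge1$ there is $c>0$ with the following property. Let $K\ge2$, $0<\alpha\le\tau\le1/4$, $\alpha\Lambda^2\le c$ and $d\ge\tau/\alpha^2$. There is a class with $\ln|\mathcal H|\le d$ and $0/1$ loss such that every $(\epsilon,\delta)$-hybrid protocol that succeeds with confidence $0.95$ and satisfies*
$$N\le c\Big(\frac{d\alpha^2}{\epsilon\tau}\Big)^2,\qquad\delta\le\epsilon\alpha^3,\qquad N\delta\le c$$
*has*
$$n\ge\frac{cKd\sqrt\tau}{\epsilon\alpha^3\Lambda^4}.$$
*If $\delta=0$, then moreover $n\ge cKd\,\tau/(\epsilon\alpha^4\Lambda^4)$.*

Before proving the theorem, we derive the lower bound on $n$ in the table.

**Corollary 5.2.** *Let $K\ge2$, let $\alpha$ be sufficiently small, and let $\delta$ be as in Theorem 5.1. Consider a reduction that turns every $(1,0)$-DP, $3\alpha$-accurate learner with $m$ samples into a hybrid protocol with target error $O(\alpha)$ and confidence $0.95$. If its $N$ does not depend on the class or on $m$, then it needs $n=\Omega(mK/\epsilon\alpha^{3/2})$ in the worst case.*

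*Proof.* Use the class of Theorem 5.1 with $\tau=\alpha$, taking $d$ large enough for the condition on $N$. For every $h$ and $\mu$ we have $\mathbb Ee^{-m\,\widehat{\mathrm{err}}(h)}\le e^{-m\,\mathrm{err}_\mu(h)/2}$. Hence
$$\mathbb E\max_h\big(\mathrm{err}_\mu(h)-2\,\widehat{\mathrm{err}}(h)\big)\le2d/m.$$
The exponential mechanism with $\epsilon_0=1$ is therefore $(2\alpha+6d/m)$-accurate on every source of value at most $\alpha$. For $m=\lceil6d/\alpha\rceil$ it is $3\alpha$-accurate. Theorem 5.1 gives $n=\Omega(Kd/\epsilon\alpha^{5/2})=\Omega(mK/\epsilon\alpha^{3/2})$. ∎

**Groups, Lines and Slots.** Let $r\ge g\ge256$, with $r$ a power of two, and fix a set $I\subseteq\mathbb F_r$ of size $g$. The *groups* are the $G=gr$ points of $I\times\mathbb F_r$. The *lines* are the $r^2$ sets $\{(i,x+iy):i\in I\}$ with $x,y\in\mathbb F_r$. Each line contains $g$ groups, each group lies on $r$ lines, and two groups share at most one line.

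Each line has its own set of $g+1$ *slots*. A *selection for group $t$* is a set consisting of one slot from each line through $t$. A selection determines its group.

The lines receive independent random *states*, as follows.

- The groups on the line are assigned distinct *home* slots, uniformly at random. The remaining slot is the line's *vacancy*.
- With probability $1/2$, the line is *still*. Otherwise, a uniformly random group on it becomes its *mover* and receives an angle $\theta$ uniform in $[0,\pi/2]$.

Given the states, a *group record* is a random selection for a uniformly random group $t$. On a line whose mover is $t$, it takes the home of $t$ with probability $\sin^2\theta$ and the vacancy otherwise, independently across lines. On every other line through $t$, it takes the home of $t$.

For a selection $\sigma$ for $t$, let $\phi(\sigma)$ be the fraction of the $r$ lines through $t$ that are still and on which $\sigma$ misses the home of $t$. On a still line, the records of the other groups exclude all but two slots. Only records of $t$ tell the home from the vacancy. The next lemma shows that making $\phi$ small is therefore expensive under privacy.

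**Lemma 5.3.** *Suppose an $(\epsilon,\delta)$-DP algorithm receives $n$ inputs that are independent given the states. Each input is a group record with probability $p$, and is $\bot$ otherwise. The algorithm outputs a selection $\hat\sigma$ for a group $\hat t$ of its choice. Then $\mathbb E\phi(\hat\sigma)\ge1/8$ in each of the following cases:*

1. *$\delta\le\epsilon/(G\sqrt r)$ and $\epsilon np\le r^{3/2}/100$.*
2. *$\delta=0$, $\epsilon np\le Gr/32$, and the states are drawn with all lines still.*

*Proof of Theorem 5.1.* Let $g=\lceil(3000C)^2\Lambda\rceil$. For small $c$ we have $\alpha g^2\le1$. Choose a power of two $r$ with
$$4\tau/\alpha^2\le G=gr<8\tau/\alpha^2.$$
Then $G\tau\ge4$. Also $G\ge4/\alpha\ge g^2$, so $r\ge g$.

*Step 1: the class.* Take $D=\lfloor d/(2r\ln(g+1))\rfloor$ independent copies of the structure above, called *blocks*. Since $2r\ln(g+1)\le\tau/\alpha^2\le d$,
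$$D\ge\frac d{4r\ln(g+1)}\ge\frac{d\alpha^2}{2\tau}.\tag{4}$$
A hypothesis $h=(\sigma_1,\dots,\sigma_D)$ consists of one selection per block. Thus $\ln|\mathcal H|=D(\ln G+r\ln(g+1))\le d$. A record is a pair $(j,z)$, where $z$ is a set of slots of block $j$. The loss is $1$ if $\sigma_j\cap z\ne\emptyset$, and $0$ otherwise. Equivalently, the hypotheses are monotone disjunctions and all labels are $0$.

*Step 2: the background.* In a block, the *home selection* of a group is the set of its homes. The $G$ home selections are pairwise disjoint. Call a set of slots *crowded* if it meets more than $G\tau-1$ of them.

Let $\zeta=\epsilon\alpha^6/K$. Let $b$ be the largest integer for which $b$ independent uniform slots are crowded with probability at most $\zeta$. By symmetry, this probability does not depend on the states. A fixed selection is met by $b$ uniform slots with probability
$$\tau_0=1-(1-p_0)^b,\qquad\text{where }p_0=\frac1{r(g+1)}.$$
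We claim that
$$G\tau/2\le b\le5G\tau-1,\qquad\tau-2\alpha\sqrt\Lambda\le\tau_0\le2\tau.\tag{5}$$

A set of $\lfloor G\tau-1\rfloor\ge G\tau/2$ slots is never crowded, which gives the lower bound on $b$. The expected fraction of home selections met is $\tau_0$. So any $b$ with crowding probability at most $\zeta$ has $\tau_0\le\tau+\zeta\le2\tau\le1/2$. This implies $bp_0\le3\tau$, and hence $b\le4.5\,G\tau$.

By maximality, $b+1$ slots are crowded with probability greater than $\zeta$. Adding or changing one slot changes the number of home selections met by at most one. McDiarmid's inequality therefore gives
$$G\tau_0+1+\sqrt{(b+1)\ln(1/\zeta)/2}\ge G\tau-1.$$
Using $G\ge4\tau/\alpha^2$, we obtain $\tau_0\ge\tau-2\alpha\sqrt{\ln(1/\zeta)}$. Together with $\tau_0\ge0$, this proves (5).

*Step 3: the distributions.* Set
$$\lambda=\frac1{\sqrt{3bg}},\qquad\gamma=\frac{\alpha\sqrt g}7,\qquad\omega=g\gamma,\qquad\kappa=\frac{5\omega^2}K.$$
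Then $\kappa\le\omega\le1/7$. A record from $\mathsf S$ is generated as follows.

1. Choose a uniform block.
2. Draw a *background* of $b$ independent uniform slots in it. If the background is crowded, erase it.
3. With probability $\kappa$, add the slots of an independent group record of that block.

A record from $\mathsf T$ is generated in the same way, with two changes. The probability $\kappa$ becomes $\omega$. Each background slot is a uniform vacancy with probability $\lambda$, and a uniform slot otherwise.

These distributions satisfy both promises, whatever the states. For the value, consider the mixture that picks a uniform home selection in every block. A background that is not erased meets at most $G\tau-1$ home selections, and a group record meets at most one. So $\mathsf S$ has value at most $\tau$.

For the divergence, vacancies form a $1/(g+1)$ fraction of the slots. The quantity $1+\chi^2$ is multiplicative over independent components and does not increase under processing. Hence
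$$1+\chi^2(\mathsf T\|\mathsf S)\le(1+g\lambda^2)^b(1+\omega^2/\kappa)\le e^{1/3}(1+K/5)\le K.$$

*Step 4: large $\phi$ forces large target error.* Fix a block and a selection $\sigma$ in it. Write $\phi(\sigma)=\phi_1+\phi_2$, where $\phi_1$ accounts for still lines on which $\sigma$ takes the vacancy, and $\phi_2$ for those on which it takes another group's home.

These other groups are distinct, because two groups share at most one line. So a group record meets $\sigma$ with probability at least $\phi_2r/G=\phi_2/g$. A target background slot lies in $\sigma$ with probability at least $(1-\lambda)p_0+\lambda\phi_1/r$. Moreover, (5) gives $b\lambda/r\ge\sqrt{g\tau/6G}\ge\gamma$.

Let $\tau_1=1-(1-(1-\lambda)p_0)^b$. Before erasure, a target record of this block misses $\sigma$ with probability at most
$$(1-\tau_1)\,e^{-b\lambda\phi_1/r}\,e^{-\omega\phi_2/g}\le(1-\tau_1)\,e^{-\gamma\phi(\sigma)}.$$
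We have $\tau_1\le\tau_0\le1/2$. Concavity of $x\mapsto1-(1-x)^b$ and (5) give $\tau_1\ge(1-\lambda)\tau_0\ge\tau_0-\alpha$. By Cauchy–Schwarz, a target background is erased with probability at most $\sqrt{e^{1/3}\zeta}\le\alpha$.

Now use $1-e^{-x}\ge x/2$ on $[0,1]$ and average over the blocks. With $\bar\phi=\frac1D\sum_j\phi(\sigma_j)$, we get
$$\mathrm{err}_{\mathsf T}(h)\ge\tau-4\alpha\sqrt\Lambda+\gamma\bar\phi/4.$$
Our choice of $g$ gives $\gamma/80>5C\alpha\sqrt\Lambda$. Therefore
$$\bar\phi\ge1/20\quad\Longrightarrow\quad\mathrm{err}_{\mathsf T}(h)>\tau+C\alpha.\tag{6}$$

*Step 5: a small sample forces large $\phi$.* For the first assertion, let $n_0=Dr^{3/2}/(100\epsilon\kappa)$. For the second, let $n_0=DGr/(32\epsilon\kappa)$ and draw the states with all lines still. By (4) and $\kappa=\Theta(\alpha^2g^3/K)$, these two values are
$$\Omega\Big(\frac{Kd\sqrt\tau}{\epsilon\alpha^3g^4}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{Kd\,\tau}{\epsilon\alpha^4g^4}\Big).$$
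It suffices to show that a protocol with $n\le n_0$ fails. Fix a block $j$, and modify the experiment twice.

First, replace every local-agent's record from block $j$ by $(j,\emptyset)$. This changes each agent's distribution by at most $1/D$ in total variation. Condition on the states and on the curator's records and coins. By Claim 2.1, each agent's message in the two experiments is $(2\epsilon/D,3\delta)$-close given the history. Here $2\epsilon/D\le1$ unless $N=0$, since (4) gives $N(2\epsilon/D)^2\le16c$. As $N\delta\le c$, the bound (1) with $\delta'=1/400$ shows that the transcript changes by at most $1/100$ in total variation, for small $c$.

Second, stop erasing crowded backgrounds in the curator's records from block $j$. We have $\kappa\ge\alpha^2/K$ and $r^{3/2}\le Gr\le\alpha^{-4}/100$. So this changes the curator's sample with probability at most $n\zeta/D\le1/100$.

In the modified experiment, the states of block $j$ affect only the group records that the curator holds from that block. We can thus simulate the experiment from the inputs of Lemma 5.3 with $p=\kappa/D$. The simulator draws the states of the other blocks and the local records itself. It adds a uniform background to each input group record. It replaces each $\bot$ by a curator record conditioned on containing no group record from block $j$, whose law does not depend on that block's states. Finally, it runs the protocol and outputs $\sigma_j$.

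The simulator processes its inputs separately, so it is $(\epsilon,\delta)$-DP. Also $\delta\le\epsilon\alpha^3\le\epsilon/(G\sqrt r)$. By Lemma 5.3, the original experiment has $\mathbb E\phi(\sigma_j)\ge1/8-2/100>1/10$.

This holds for every $j$, so $\mathbb E\bar\phi>1/10$ and $\Pr[\bar\phi\ge1/20]>1/20$. By (6), there is a choice of states on which the protocol fails with probability greater than $0.05$. ∎

*Proof of Lemma 5.3.* **Case 1.** Among the lines through $\hat t$, let $N_{\rm still}$ count the still ones. Let $N_{\rm home}$ and $N_{\rm vac}$ count the still ones on which $\hat\sigma$ takes the home of $\hat t$ and the vacancy, respectively. Then
$$2r\phi(\hat\sigma)=2(N_{\rm still}-N_{\rm home})\ge N_{\rm still}-(N_{\rm home}-N_{\rm vac}).$$
Each group has $\mathrm{Bin}(r,1/2)$ still lines, and there are $G\le r^2$ groups. Hence $\mathbb EN_{\rm still}\ge r/2-\sqrt{r\ln r}\ge r/3$, however $\hat t$ is chosen. It remains to show that $\Gamma=\mathbb E[N_{\rm home}-N_{\rm vac}]$ is at most $r/12$.

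Fix a line $F$ and a group $t\in F$. Let $\mathcal C$ consist of the states of all other lines and the homes on $F$ of all other groups. Let $u,v$ be the two remaining slots of $F$, in a fixed order. Define
$$Y_{t,F}=\mathbf 1[\hat t=t]\,\big(\mathbf 1[u\in\hat\sigma]-\mathbf 1[v\in\hat\sigma]\big).$$

Suppose that $F$ is still or that $t$ is its mover. Given $\mathcal C$, the law of the input then depends only on the angle $\vartheta\in[0,\pi/2]$ for which a record of $t$ contains $u$ with probability $\sin^2\vartheta$. If $F$ is still, $\vartheta$ is uniform on $\{0,\pi/2\}$. If $t$ is the mover, $\vartheta$ is uniform on $[0,\pi/2]$. The law of $\mathcal C$ is the same in both cases.

Let $y(\vartheta)=\mathbb E[Y_{t,F}\mid\mathcal C,\vartheta]$ and $\Delta_{t,F}=\mathbb E_{\mathcal C}[y(\pi/2)-y(0)]$. The still case gives
$$\Gamma=\tfrac14\sum_{F}\sum_{t\in F}\Delta_{t,F}.\tag{7}$$

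For a line $F$ with a mover, define the score of the input $z_i$ as
$$\xi_{i,F}=\frac{\mathbf 1[u\in z_i]-\sin^2\vartheta}{\sin\vartheta\cos\vartheta}$$
if $z_i$ is a record of that mover. In all other cases let $\xi_{i,F}=0$. Given the states and the group of $z_i$, the scores of $z_i$ are independent, with mean $0$ and variance at most $1$.

Differentiating the likelihood gives $y'(\vartheta)=2\,\mathbb E[Y_{t,F}\sum_i\xi_{i,F}\mid\mathcal C,\vartheta]$ on $(0,\pi/2)$. Group $t$ is the mover of $F$ with probability $1/(2g)$. Integrating over $\vartheta$ therefore yields
$$\mathbb E\Big[\mathbf 1[t\text{ is the mover of }F]\;Y_{t,F}\sum_i\xi_{i,F}\Big]=\frac{\Delta_{t,F}}{2\pi g}.$$
Let $Q_i=\sum_FY_{t(F),F}\,\xi_{i,F}$, where the sum is over lines that have a mover $t(F)$. With (7), we obtain
$$\Gamma=\frac{\pi g}2\sum_i\mathbb EQ_i.\tag{8}$$

We now bound $\mathbb EQ_i$ using privacy. Define $Q_i'$ with the same scores, but with the output of a run in which $z_i$ is replaced by $\bot$. Given the states, that output is independent of $z_i$, so $\mathbb EQ_i'=0$. Furthermore, $Q_i'=0$ unless $z_i$ is a record of the group named by that output, which has probability $p/G$. In that case $Q_i'$ has second moment at most $r$. Hence $\mathbb E|Q_i'|\le p\sqrt r/G$.

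For fixed states and inputs, $Q_i$ is a function of the output that is bounded in absolute value by $B_i=\sum_F|\xi_{i,F}|$. We have $\mathbb EB_i\le pr$. Applying privacy to the positive and negative parts of this function, and then averaging, gives
$$\mathbb EQ_i\le\mathbb EQ_i'+(e^\epsilon-1)\,\mathbb E|Q_i'|+2\delta\,\mathbb EB_i\le\frac{4\epsilon p\sqrt r}G.$$
By (8), $\Gamma\le2\pi\epsilon np/\sqrt r\le2\pi r/100<r/12$, as required.

**Case 2.** Fix a group $t$ and replace all its records by $\bot$. Given the homes of the other groups, the output is then independent of the homes of $t$. These homes are independent across lines, and each is uniform on two slots. By Hoeffding's inequality, the event $\{\hat t=t,\ \phi(\hat\sigma)<1/4\}$ has probability at most $e^{-r/8}$ in this experiment.

The replacement changes the law of each input by $p/G$ in total variation. By Claim 2.1, the same event has probability at most $e^{2\epsilon np/G-r/8}\le e^{-r/16}$ in the original experiment. Summing over $t$ gives $\Pr[\phi(\hat\sigma)<1/4]\le r^2e^{-r/16}\le1/2$. Thus $\mathbb E\phi(\hat\sigma)\ge1/8$. ∎

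**The Number of Local-Agents.** For small $\beta$, our bound on $N$ is optimal up to one factor of $\log(1/\beta)$, however many records the curator has.

**Theorem 5.4.** *For every $C\ge1$ there is $c>0$ with the following property. Let $K\ge2$, $0<\alpha\le\min\{\tau,c\}$, $\tau\le1/4$ and $\beta\le\alpha^2$. There is a class of size $\lceil1/\alpha\rceil$ for which every $(\epsilon,\delta)$-hybrid protocol that succeeds with confidence $1-\beta$ and satisfies $N\delta\le c$ has $N\ge c\ln(1/\beta)/(\epsilon^2\alpha^2)$.*

*Proof.* Let $M=\lceil1/\alpha\rceil$, and let $\mathsf S$ be uniform on $[M]$. Hypothesis $h_j$ has loss $1$ on record $j$ and loss $\tau-\alpha$ on every other record. The uniform mixture shows that the value is at most $\tau$.

Put $q=2(C+1)\alpha$. Let $\mathsf T_j$ output $j$ with probability $q$, and a draw from $\mathsf S$ otherwise. Then $\chi^2(\mathsf T_j\|\mathsf S)=q^2(M-1)\le1$ and $\mathrm{err}_{\mathsf T_j}(h_j)>\tau+C\alpha$.

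When the target is $\mathsf S$, some $h_j$ is returned with probability at least $1/M\ge\alpha/2$. When the target is $\mathsf T_j$, it is returned with probability at most $\beta$. Apply Claim 2.1 to each local-agent, and then (1) with $\epsilon_1=2\epsilon q$, $\delta_1=3q\delta$ and $\delta'=\alpha/8$. For small $c$, this gives
$$\alpha/2\le e^{\epsilon'}\beta+\alpha/4,\qquad\text{where }\epsilon'=\epsilon_1\sqrt{2N\ln(8/\alpha)}+2N\epsilon_1^2.$$
For $\alpha\le1/16$ we get $\epsilon'\ge\ln(\alpha/4\beta)\ge\frac14\ln(1/\beta)$, and also $\ln(8/\alpha)\le\ln(1/\beta)$. Hence $N\epsilon_1^2=\Omega(\ln(1/\beta))$. ∎

**Open Problems.** Theorem 5.1 does not cover classes with $\ln|\mathcal H|<\tau/\alpha^2$, and it does not describe the trade-off between $n$ and $N$ once $N$ grows faster than $d^2$. The optimal logarithmic factors also remain open. Finally, it would be useful to identify natural classes, such as halfspaces, for which the worst-case overhead can be avoided.

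## References

- B. Avent, A. Korolova, D. Zeber, T. Hovden, B. Livshits. BLENDER: Enabling local search with a hybrid differential privacy model. USENIX Security, 2017.
- B. Barak, M. Hardt, S. Kale. The uniform hardcore lemma via approximate Bregman projections. SODA, 2009.
- A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. ITC, 2020.
- M. Bun, M. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. COLT, 2020.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015a.
- C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015b.
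- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- O. Goldreich. On multiple input problems in property testing. RANDOM, 2014.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
- J. Hsu, A. Roth, J. Ullman. Differential privacy for the analyst via private equilibrium computation. STOC, 2013.
- V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.
- R. Kohen, O. Sheffet. Transfer learning in differential privacy's hybrid-model. ICML, 2022.
- E. M. Mansouri. The privacy price of tail-risk learning: Effective tail sample size in differentially private CVaR optimization. arXiv:2605.16219, 2026.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. Journal of Risk, 2000.
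- A. Setlur, P. Thaker, J. Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895, 2025.
- G. Tardos. Optimal probabilistic fingerprint codes. STOC, 2003.
- X. Zhou, R. Bassily. Differentially private worst-group risk minimization. arXiv:2402.19437, 2024.
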